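\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Exact Capacity of Tensor Product Embeddings of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor product embedding stores a weighted $m$-ary relation as a sum of tensor products of random vertex codes. If the codes have dimensions $d_1,\dots,d_m$, the memory has $D=d_1\cdots d_m$ coordinates, so at most $D$ weights can be read back. We prove that exactly $D$ can be read back. This holds for every order $m$, over every sufficiently large field, and for every relation whose tuples are spread out. Our spread condition is necessary up to a polylogarithmic factor. The proof reduces the rank of the embedding to an exact packing problem, which we solve using unions and intersections of vertex links.
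\end{abstract}

\section{Intro}

Bind-and-sum methods assign a random code to each vertex, bind the codes along each edge, and add up the results. The usual objection to Smolensky's tensor product binding \cite{Smolensky} is its size: binding $m$ codes of dimension $d$ takes $d^m$ coordinates. Qiu \cite{QiuMemory,QiuCodes} argued that for graphs this memory is well spent, since on the order of $d^2$ edges fit into $d^2$ coordinates. The analysis in \cite{QiuMemory} gives an order of magnitude, assumes for the most part that different edges use different vertices, and sets higher orders aside. It leaves a basic question: when tuples share vertices heavily, how many of the $d^m$ coordinates can actually be used?

We shall show that all of them can. Suppose that fixing any $j$ entries of a tuple, for $0<j<m$, leaves at most $d^{m-j}/\mathrm{polylog}(d)$ tuples of the relation. If the relation has at most $d^m$ tuples, then their bound codes are almost surely linearly independent, and all their weights can be recovered. No linear embedding of this size stores one more tuple, and a bound of $d^{m-j}$ is necessary. The theorem also allows unequal code dimensions.

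The difficulty is that very little randomness is available. Such a relation may have only $d\,\mathrm{polylog}(d)$ vertices. Its codebook then consists of about $d^2$ numbers, and these must make a $d^m\times d^m$ matrix nonsingular. Since the matrix is square, the proof cannot afford to discard a single row or column.

Capacity bounds for vector symbolic architectures \cite{CUY} and for tensor product sketches of sparse matrices \cite{DSBN} lose constant or logarithmic factors. Vershynin \cite{Vershynin} showed that $(1-o(1))d^m$ independent random tensors are well conditioned, which corresponds to tuples with no shared vertices. Pfister, Sprumont and Z\'emor \cite{PSZ} showed that tensor codes achieve capacity asymptotically under random erasures. The closest exact results concern order two. There the independent graphs form the tensor matroid, which Brakensiek, Dhar, Gao, Gopi and Larson \cite{BDGGL} identified as the dual of bipartite rigidity and described completely when one dimension is at most three. Its symmetric version is dual to graph rigidity \cite{BDGGL,JT}, where degree bounds become the minimum degree conditions studied in \cite{KLM,JLV,HMN}. For $m\ge3$ we know of no earlier result that reaches the full dimension from degree bounds of this size.

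Our proof uses two classical operations. The first is the shift of Erd\H{o}s, Ko and Rado \cite{EKR}, which we justify by a limit of the kind used in Whiteley's vertex splitting theorem \cite{Whiteley}. The second cuts one code space into a direct sum, as in the induction of Abo, Ottaviani and Peterson for Segre varieties \cite{AOP}. A cut loses nothing only if the vertex degrees on each side add up to exactly the right number, and in general they cannot. The new step is to use shifts to manufacture vertices with degrees of every magnitude, after which an exact cut exists.

\section{Notation and Terminology}

Fix an order $m\ge2$ and disjoint finite vertex sets $V_1,\dots,V_m$, one for each \emph{position}. A \emph{relation} is a set $E\subseteq V_1\times\dots\times V_m$ of \emph{tuples}. A directed graph is a relation of order two, with one copy of its vertex set for domains and another for codomains. A typed graph is a relation of order three.

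The \emph{link} $A_u$ of a vertex $u$ is the set of $(m-1)$-tuples that complete $u$ to a tuple of $E$, and the \emph{degree} of $u$ is $|A_u|$. For $I\subseteq[m]$, an \emph{$I$-fiber} consists of all tuples of $E$ with some prescribed entries at the positions outside $I$. We write $\Delta_I$ for the size of the largest $I$-fiber, so that $\Delta_{[m]}=|E|$. For a graph, $\Delta_{\{1\}}$ and $\Delta_{\{2\}}$ are the largest in-degree and out-degree.

Codes at position $i$ have dimension $d_i$, and we put
\[
d_I=\prod_{i\in I}d_i,\qquad D=d_{[m]},\qquad \ell=2+\lfloor\log_2D\rfloor .
\]
Thus $D<2^{\ell-1}$. A quantity is \emph{large} if it exceeds a suitable constant depending only on $m$.

\section{Tensor Embedding Overview}

Given codes $x_v$, a relation with weights $w_e$ is embedded as
\[
\sum_{e\in E}w_e\,x_e,\qquad x_e=x_{e_1}\otimes\dots\otimes x_{e_m}.
\]
All choices of weights can be recovered precisely when the $x_e$ are linearly independent.

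Fix any field, and let the coordinates of the codes be distinct indeterminates over it. We call $E$ \emph{independent} if the $x_e$ are then linearly independent over the field of rational functions. This says that some maximal minor is a nonzero polynomial, so it is enough to verify it after any substitution for the codes.

\begin{theorem}[Exact Capacity]\label{main}
For every $m\ge2$ there is a constant $C$ such that, over every field, a relation $E$ is independent whenever $|E|\le D$ and
\begin{equation}\label{spread}
\Delta_I\le d_I/\ell^{C}\qquad\text{for all }\emptyset\ne I\subsetneq[m].
\end{equation}
\end{theorem}

The codes of an $I$-fiber lie in a space of dimension $d_I$, so $\Delta_I\le d_I$ is necessary for every $I$. Some slack in these inequalities is also needed. Take two vertex-disjoint complete boxes with side lengths $\lfloor d_i/2\rfloor+1$, where all $d_i\ge5$. They satisfy all the necessary inequalities. However, at each position the codes of the two boxes span subspaces with a nonzero intersection, so their union is dependent.

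We shall prove two companion results. The first replaces the logarithm by a constant, and loses a fraction of the capacity that is smaller than any fixed power of that constant as it tends to zero.

\begin{theorem}[Constant Spread]\label{constant}
For every $m\ge2$ there are $\gamma,c_0>0$ with the following property. If $0<c\le c_0$, if $\Delta_I\le c\,d_I$ for all $\emptyset\ne I\subsetneq[m]$, and if $|E|\le(1-2^{-c^{-\gamma}})D$, then $E$ is independent.
\end{theorem}

The second covers the scheme of \cite{QiuMemory}, in which a vertex has the same code at every position. Fibers and independence are defined as before.

\begin{theorem}[Shared Codes]\label{shared}
Let $E\subseteq V^m$ consist of tuples with distinct entries, and give each $v\in V$ a single code of dimension $d$. If \eqref{spread} holds with $C$ large and $|E|\le(1-1/\ell)d^m$, then $E$ is independent.
\end{theorem}

With shared codes some loss is unavoidable. More than $\binom d2$ disjoint directed two-cycles are dependent, because the tensors $x_u\otimes x_v-x_v\otimes x_u$ are alternating.

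We may always assume that $E$ is nonempty. Then \eqref{spread} gives $2^C\le\ell^C\le D<2^\ell$, so choosing $C$ large makes $\ell$ large. In Sections \ref{random} and \ref{cutting} we keep this $\ell$ fixed while the dimensions decrease, and we set
\[
\lambda=\ell^{5m}.
\]

\section{Operations on Relations}

Subsets of independent relations are independent, and adding a tuple on new vertices does not increase $\Delta_I$ for $I\ne[m]$. Hence we can always \emph{pad} a relation until $|E|=D$. We need two further operations.

\subsection{Shifting}

Let $u,u'$ be two vertices at the same position, with links $A$ and $B$. To \emph{shift} them is to give $u$ the link $A\cup B$ and $u'$ the link $A\cap B$. This preserves the number of tuples, and a shift at position $i$ preserves the size of every $I$-fiber with $i\in I$.

\begin{lemma}[Shifting]\label{shift}
If the shifted relation is independent, so is the original one.
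\end{lemma}
\begin{proof}
Substitute $x_{u'}=x_u+ty$, where $t$ and the coordinates of $y$ are new indeterminates. For each $f\in A\cap B$, subtract the column of $(u,f)$ from the column of $(u',f)$ and divide by $t$. These operations preserve the rank. The new matrix is polynomial in $t$, and at $t=0$ it is the matrix of the shifted relation, with $y$ as the code of $u'$. A minor that is nonzero at $t=0$ is nonzero.
\end{proof}

\subsection{Cutting}

To \emph{cut} at position $1$, we partition $V_1$ into classes $Q_j$ and write $d_1=\sum_jd_1^{(j)}$. The $j$-th part consists of the tuples that begin in $Q_j$, taken with dimensions $(d_1^{(j)},d_2,\dots,d_m)$. Other positions are cut in the same way.

\begin{lemma}[Cutting]\label{cut}
If every part is independent, so is the original relation.
\end{lemma}
\begin{proof}
Give the classes disjoint blocks of $d_1^{(j)}$ coordinates, and set each code $x_u$ with $u\in V_1$ to zero outside the block of its class. The matrix becomes block diagonal, and its blocks are the matrices of the parts.
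\end{proof}

After a cut, each part is a separate problem. We may therefore shift the same vertices differently in different parts.

\section{Random Choices}\label{random}

Most of our random constructions are controlled by one moment bound. It is a simple version of the polynomial tail bounds in \cite{KimVu,JR}.

Let $h(v)$ be independent discrete random variables. A \emph{test} is a set of at most $r$ conditions of the form $h(v)=a$, on distinct $v$. Write $P(T)$ for the probability that all conditions of $T$ hold. Given a finite list of tests, let $Z$ be the number that hold. For a set $X$ of conditions, put
\[
Z_X=\sum_{T\supseteq X}P(T\setminus X),
\]
where the sum runs over the list. In particular $Z_\emptyset=\E Z$.

\begin{lemma}[Upper Tails]\label{tail}
Suppose that $Z_X\le b$ for all $X\ne\emptyset$.
\begin{enumerate}
\item For every integer $t\ge1$ we have $\E Z^t\le(Z_\emptyset+(rt)^rb)^t$.
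\item If also $Z_\emptyset\le b$, $r\le2m$ and $\ell$ is large, then $P(Z>\lambda b)\le2^{-\ell^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $t-1$ given tests holding, and let $Y$ be their union. A further test $T$ either contradicts $Y$ or holds with probability $P(T\setminus X)$, where $X=T\cap Y$. There are at most $(rt)^r$ possible nonempty sets $X$. So the conditional mean of $Z$ is at most $Z_\emptyset+(rt)^rb$, and the first claim follows by induction on $t$. The second is Markov's inequality with $t=\ell^2$.
\end{proof}

We shall apply the second claim to $2^{O(\ell)}$ counts at a time, so all of them obey their bounds with probability $1-o(1)$.

\section{Relations of Small Degree}

In this section we reach full capacity when all degrees are very small. The argument shows the main idea in its simplest form: shifts create vertices of degree one, and these complete an exact cut.

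\begin{theorem}[Small Degrees]\label{base}
For every $m\ge1$ there is a constant $C_m\ge1$ such that $E$ is independent whenever $|E|\le D$, all degrees are at most $K$, and all $d_i\ge C_mK^5$.
\end{theorem}
\begin{proof}
The case $m=1$ holds with $C_1=1$. For $m\ge2$ take $C_m=\max(32C_{m-1},21m^3)$, pad to $|E|=D$, and put $R=D/d_1$.

Call two tuples adjacent if they share a vertex. At most $(mK)^3$ tuples lie within distance three of a given one. We can therefore choose at least $D/(mK)^3$ tuples at mutual distance at least four, and form from them $N$ disjoint pairs $(e,e')$, where
\[
N\ge\frac{D}{3(mK)^3}\ge7K^2\max(R,d_1).
\]
Consider identifying $e'_j$ with $e_j$ for every pair and every $j$. We claim that the only tuples that become equal are the pairs themselves. Indeed, if $g\ne g'$ become equal, then after exchanging names $g$ meets $e$ and $g'$ meets $e'$ for some pair. The distance condition makes $g$ and $g'$ disjoint, so all their vertices lie in chosen tuples. No tuple meets two chosen tuples, and hence $g=e$ and $g'=e'$.

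Now shift $e_j,e'_j$ for every pair, first at the positions $j\ge2$ and then at position $1$. By the claim, the shifts at $j\ge2$ merge vertices with disjoint links, and each shift at position $1$ leaves a vertex of degree exactly one. Call these $N$ vertices \emph{special}. All degrees are now at most $2K$.

Say that two vertices of $V_1$ \emph{conflict} if their links meet. A set of vertices of total degree $a$ conflicts with at most $2Ka$ vertices. We shall distribute $V_1$ among $d_1$ classes, each with room for total degree $R$, so that no class contains a conflict.

First place the nonspecial vertices one at a time. The total free room is at least $N>4K^2R+2Kd_1$, and the current vertex conflicts with at most $4K^2$ classes. So some other class has room at least $2K$, and we place the vertex there.

Next consider a special vertex $z$, and suppose that every class with free room conflicts with $z$. There are at most $2K$ conflicting classes, so at most $2KR$ special vertices are unplaced, and more than $4KR$ are placed. Fix a class $Q$ with free room. At most $2KR$ of the placed special vertices lie in classes that conflict with $z$, and at most $2KR$ conflict with $Q$. Choose one of neither kind, move it to $Q$, and put $z$ in its place.

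In the end every class has total degree $R$. Cut with $d_1=1+\dots+1$, and set the one-dimensional codes equal to $1$. Since the links within a class are disjoint, each part becomes a relation of order $m-1$ with $R$ distinct tuples and degrees at most $2K$. It is independent by induction.
\end{proof}

\section{Exact Cuts}\label{cutting}

When the degrees exceed the number of vertices, vertices of degree one can no longer fill the gaps in a cut. We need a supply of degrees at every scale, and we must obtain it without concentrating the tuples in a few fibers.

Call a relation \emph{$(K,\varepsilon)$-spread} if $\Delta_I\le K\max(1,\varepsilon d_I)$ for all $I\subsetneq[m]$.

\begin{theorem}[Exact Cutting]\label{stage}
Let $\ell$ be large and $k=\lambda^{21m}$. Let $K\le\lambda^{4m-4}$ and $L\ge k^m$ be positive integers, and let $\varepsilon=L^{-12m}$. Call position $j$ \emph{thick} if $d_j\ge1/\varepsilon$, and \emph{thin} if $k\le d_j\le5k$. Suppose that position $1$ is thick, that every other position is thick or thin, and that $E$ is $(K,\varepsilon)$-spread with $|E|=D<2^{\ell-1}$.

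Then there is a sequence of shifts, followed by a cut at position $1$, such that every part
\begin{enumerate}
\item has first dimension $d_1'\in[k,5k]$,
\item has exactly $d_1'd_2\cdots d_m$ tuples, and
\item is $(\lambda^4K,1/L)$-spread with respect to its own dimensions.
\end{enumerate}
\end{theorem}

The proof takes the next five subsections. We write $R=D/d_1$ and $M=\lambda K$. The parameters satisfy
\begin{equation}\label{params}
R\ge k\ge12\lambda M^2,\qquad \max(4M^{m+1},5kM)\le L\le2^\ell .
\end{equation}

\subsection{Making the Links Overlap}

At each position $j\ge2$, send the vertices independently and uniformly to $Ld_j$ \emph{buckets}. Let $h$ denote this map, leaving $V_1$ fixed, and let $h(E)$ be the image of $E$ counted with multiplicity.

\begin{lemma}\label{hash}
There is a choice of $h$ with the following properties.
\begin{enumerate}
\item If $1\notin I$, the $I$-fibers of $h(E)$ have size at most $M\max(1,\varepsilon d_I)$.
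\item If $1\in I\ne[m]$, they have size at most $Md_I/L^{m-|I|}$.
\item For any two tuples of buckets $\beta,\beta'$, possibly equal, there are at most $M^2d_1/L^m$ triples $(u,f,f')$ with $u\in V_1$, distinct $f,f'\in A_u$, $h(f)=\beta$ and $h(f')=\beta'$. If $\beta,\beta'$ differ at a thick position, there are at most $M^2\varepsilon d_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma \ref{tail}. In the first two claims, each tuple that could land in the given fiber is a test, which prescribes the buckets of its entries outside $I\cup\{1\}$. Given $X$, let $J$ be the set of those positions on which $X$ has no condition. Then
\[
Z_X\le\frac{\Delta_{I\cup J}}{L^{|J|}d_J}.
\]
If $1\notin I$, this is at most $K\max(1,\varepsilon d_I)$. If $1\in I$, it equals $d_I/L^{m-|I|}$ for $X=\emptyset$, and otherwise it is at most $K\varepsilon d_I\le Kd_I/L^{m-|I|}$.

In the third claim the tests are the triples, omitting those whose conditions are contradictory. Fix $X$. There are at most $4^m$ ways to specify where $f$ and $f'$ agree and which of them contains each vertex of $X$. We bound the contribution of each.

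If $X\ne\emptyset$, we may assume by symmetry that it has a vertex in $f$. As above, the choices of $(u,f)$, weighted by the probability of their remaining conditions, total at most $K\varepsilon d_1$. Let $J'$ be the set of positions at which $f'$ is neither shared with $f$ nor specified by $X$. The choices of $f'$ then contribute a factor of at most $\Delta_{J'}/(L^{|J'|}d_{J'})\le K$.

If $X=\emptyset$, the choices of $(u,f)$ total $d_1/L^{m-1}$. Now $J'\ne\emptyset$, so the second factor is at most $K/L$. If $\beta,\beta'$ differ at a thick position, then $J'$ contains that position, and the factor is at most $K\varepsilon$.

Thus we may take $b=4^mK^2d_1/L^m$ in general, and $b=4^mK^2\varepsilon d_1$ in the thick case. Since $4^m\le\lambda$, the claim follows.
\end{proof}

Order the vertices within each bucket. Repeatedly shift two vertices of a common bucket, giving the union to the earlier one, until the links in every bucket are nested. This terminates, since tuples only move to earlier vertices, and it does not change $h(E)$. If a tuple now uses the $i$-th vertex of a bucket, then its image has multiplicity at least $i$. The first claim with $I=\emptyset$ gives $i\le M$.

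After adding or deleting isolated vertices, each bucket therefore has exactly $M$ vertices. All links of $V_1$ lie in the set $W=V_2\times\dots\times V_m$, and we put
\[
N=|W|=(ML)^{m-1}R,\qquad \mu_0=D/N .
\]
By \eqref{params}, we have $R\le N\le L^mR$ and $\mu_0\ge d_1/L^m\ge L^{11m}$. The fibers of the new relation obey the bounds for $h(E)$. In particular, the degrees in $V_1$ are at most
\[
\Delta=M\max(1,\varepsilon R).
\]

\subsection{Fresh Vertices and Batches}

All further shifts take place in $V_1$. Initially all its vertices are \emph{fresh}. We repeatedly select a \emph{batch} of fresh vertices, perform shifts inside it, and stop regarding its vertices as fresh.

For $1\notin I$, the \emph{$I$-load} of a batch is the largest number of tuples in an $(I\cup\{1\})$-fiber that begin in the batch. Shifts inside the batch preserve this load, and it bounds every $I$-fiber that begins at one of its vertices. The load for $I=\{2,\dots,m\}$ is the total degree of the batch, which we call its \emph{cost}.

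Our batches will cost at most $D/2$ altogether. Let $\mu(f)$ be the number of fresh vertices whose links contain $f$, and let $\mu(f,f')$ be the number whose links contain both $f$ and $f'$. By Lemma \ref{hash} and \eqref{params}, at all times
\begin{equation}\label{mu}
\frac1N\sum_{f\in W}\mu(f)\ge\frac{\mu_0}2,\qquad
\mu(f)\le L\mu_0,\qquad
\mu(f,f')\le\frac{\mu_0}4\quad(f\ne f').
\end{equation}
Call $f,f'$ \emph{far} if their buckets differ at some thick position. Then
\begin{equation}\label{far}
\mu(f,f')\le M^2\varepsilon d_1\qquad\text{for far }f,f'.
\end{equation}
The number of elements of $W$ that are not far from a given one is at most $(5kLM)^{m-1}\le\tau$, where $\tau=L^{2m}$.

\subsection{Vertices of Degree One}

\begin{lemma}\label{ones}
Under \eqref{mu}, some batch of at most $\ell$ vertices yields a vertex of degree one.
\end{lemma}
\begin{proof}
Choose $f$ with $\mu(f)\ge\mu_0/2$. Among the fresh vertices whose links contain $f$, sample $\ell$ independently and uniformly. Any $f'\ne f$ lies in each sampled link with probability at most $1/2$. The first link has at most $D<2^{\ell-1}$ elements, so with positive probability the links intersect in exactly $\{f\}$. Successive shifts of the distinct sampled vertices produce this intersection.
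\end{proof}

We make $3d_1\lfloor\min(\Delta,100\tau)\rfloor$ such batches, each of cost at most $\ell\Delta$. Their total cost is at most $3\ell M^2d_1$ if $\varepsilon R\le1$, and at most $300\tau\ell M\varepsilon D$ otherwise. In both cases it is at most $D/4$.

\subsection{Vertices of Intermediate Degree}

Intersecting single links may shrink a set too quickly. We shall instead intersect random unions of links, whose density can be tuned continuously.

\begin{lemma}\label{middle}
Assume \eqref{mu} and \eqref{far}, and let $\tau\le t\le\Delta$. Some batch whose $I$-loads are all at most $\lambda M\max(1,L^{-3}d_I)$ yields a vertex of degree between $t/2$ and $100t$.
\end{lemma}
\begin{proof}
Put $p=L^{-3m}$. Since $\Delta\ge\tau>M$, we have $\varepsilon R>1$ and $t\le M\varepsilon R\le Np$. Also $Np^\ell<1$. So there is an integer $1\le r<\ell$ with
\[
Np^{r+1}<t\le Np^r .
\]
Let $\sigma\in[p^3,8p]$ and $s=\sigma/\mu_0$. Independently give each fresh vertex at most one label from $[r]$, each label having probability $s$. The batch consists of the labelled vertices. Let $B_i$ be the union of the links with label $i$, and let
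\[
Z=|B_1\cap\dots\cap B_r|.
\]
If $Z>0$, shifts produce a vertex of degree $Z$: first form each union, and then intersect the unions.

\emph{The mean.} Put $\nu(f)=\max(\mu(f)-r,0)$. Its average over $W$ is at least $\mu_0/4$. The point $f$ lies in every $B_i$ if each label occurs exactly once among the $\mu(f)$ links that contain it. Since $rs\mu(f)\le8\ell pL\le1/2$, this has probability at least $\frac12(s\nu(f))^r$. Convexity and a union bound give
\begin{equation}\label{mean}
N(\sigma/8)^r\le\frac12s^r\sum_f\nu(f)^r\le\E Z\le s^r\sum_f\mu(f)^r\le N(\sigma L)^r .
\end{equation}
Thus $\E Z\le Np^{2r}<t$ at $\sigma=p^3$, and $\E Z\ge t$ at $\sigma=8p$. By continuity we can choose $\sigma$ so that $\E Z=t$.

\emph{The second moment.} Put $\eta=(M^2\varepsilon d_1/s)^{1/2}$. Then
\[
\frac{\eta^2}{\mu_0^2}=\frac{M^2\varepsilon}{\sigma}\cdot\frac{d_1}{\mu_0}\le L\cdot L^{-12m}\cdot L^{9m}\cdot L^m\le L^{-2},
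\]
and so $r(r+\eta)\le\mu_0/4$. If both $f$ and $f'$ lie in every $B_i$, then each label is carried either by one vertex whose link contains both, or by two vertices whose links contain one each. Different labels use different vertices. For far $f,f'$, a union bound and \eqref{far} therefore bound the probability by
\[
\big(s\mu(f,f')+s^2\mu(f)\mu(f')\big)^r\le s^{2r}(\mu(f)+\eta)^r(\mu(f')+\eta)^r .
\]
Take norms with respect to the uniform measure on $W$. Since $\|\nu\|_r\ge\mu_0/4$,
\[
\|\mu+\eta\|_r\le\|\nu\|_r+r+\eta\le(1+1/r)\|\nu\|_r .
\]
By \eqref{mean}, the far pairs contribute at most $(2et)^2<30t^2$ to $\E Z^2$. The remaining pairs contribute at most $\tau t\le t^2$. Hence $\E Z^2\le31t^2$, and the Paley--Zygmund and Markov inequalities give
\[
P(t/2\le Z\le100t)\ge\frac1{124}-\frac{31}{10^4}>\frac1{250}.
\]

\emph{The loads.} By Lemma \ref{hash}, an $(I\cup\{1\})$-fiber has at most $d_1d_I$ tuples. The expected number of them that begin in the batch is at most
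\[
rsd_1d_I\le8\ell pL^md_I\le L^{-3}d_I,
\]
and a single vertex contributes at most $M\max(1,\varepsilon d_I)$. By Lemma \ref{tail}, all the load bounds hold with probability $1-o(1)$. Some outcome therefore has both properties.
\end{proof}

For each $t=\tau,2\tau,4\tau,\dots$ not exceeding $\Delta$, we make $1200d_1$ such batches. There are at most $\ell$ values of $t$, and there are none unless $\varepsilon R>1$. So these batches cost at most $1200\ell\lambda ML^{-3}D\le D/4$. The total cost is at most $D/2$, as promised.

We record two properties of the resulting relation. First,
\begin{equation}\label{after}
\Delta_I\le\lambda M\max(1,d_I/L)\quad(1\notin I),\qquad
\Delta_I\le Md_I/L\quad(1\in I\ne[m]).
\end{equation}
In particular, all degrees in $V_1$ are at most $R/6$. Second, for every integer $a$ with $2\le a\le R/6$,
\begin{equation}\label{graded}
\sum_{u\in V_1:\ |A_u|<a}|A_u|\ge3ad_1 .
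\end{equation}
If $a\le\min(\Delta,100\tau)$, the vertices of degree one give \eqref{graded}. If $100\tau<a\le\Delta$, use the value of $t$ with $100t<a\le200t$; its vertices have total degree at least $600td_1$. If $a>\Delta$, use the fresh vertices, whose total degree is at least $D/2$.

\subsection{The Cut}

Let $J=\lfloor d_1/(3k)\rfloor$, so that $3k\le d_1/J\le4k$. Add isolated vertices until $J$ divides $|V_1|$, sort $V_1$ by increasing degree, and divide it into consecutive blocks of $J$ vertices. Deal each block into $J$ hands $H_1,\dots,H_J$, one vertex to each hand, using an independent uniformly random cyclic rotation.

Because the vertices are sorted, the total degrees of any two hands differ by at most the largest degree. Each total $w_j$ is therefore within $R/6$ of $D/J$.

Fix $2\le a\le R/6$, and suppose that the vertices of degree less than $a$ fill exactly $b$ whole blocks, and possibly part of the next. A hand's vertex in a block has at least the average degree of the preceding block. Comparing with the first $b-1$ blocks and using \eqref{graded}, we see that the vertices of degree less than $a$ in any hand have total degree at least
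\[
(3ad_1-2Ja)/J\ge a .
\]
So, within a hand, each degree is at most one more than the sum of the earlier degrees. By induction, \emph{every} integer from $0$ to $w_j$ is the total degree of a subset of $H_j$.

We use the randomness only to control the fibers with $1\in I\ne[m]$. By \eqref{after}, the part of such a fiber that begins in a given hand has expected size at most $4kMd_{I\setminus\{1\}}/L$. Each block contributes at most $\lambda M\max(1,d_{I\setminus\{1\}}/L)$ to it. By Lemma \ref{tail}, we may deal so that all these sizes are at most
\begin{equation}\label{hands}
\lambda^2M\max(1,kd_{I\setminus\{1\}}/L).
\end{equation}

For $0<j<J$, choose $S_j\subseteq H_j$ whose total degree is the remainder of $w_1+\dots+w_j$ modulo $R$. Let $S_0=S_J=\emptyset$, and set
\[
Q_j=S_{j-1}\cup(H_j\setminus S_j).
\]
Since $R$ divides $D$, each $Q_j$ has total degree $d_1^{(j)}R$ for an integer $d_1^{(j)}$. These integers sum to $d_1$ and lie in $[3k-2,4k+2]$, and we cut accordingly. Each class is contained in two hands, so \eqref{after} and \eqref{hands} show that each part is $(2\lambda^2M,1/L)$-spread. As $2\lambda^2M\le\lambda^4K$, this proves Theorem \ref{stage}. \qed

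\subsection{Proof of Exact Capacity}

Define $L_m=k^m$ and $L_{i-1}=L_i^{12m}$. Then $L_0=\ell^{105m^3(12m)^m}$. Take $C$ large and at least as big as this exponent, and pad $E$ to $D$ tuples. By \eqref{spread}, the relation is $(1,1/L_0)$-spread and every $d_i$ is at least $L_0$.

For $i=1,\dots,m$, apply Theorem \ref{stage} at position $i$ to every current part, with $K=\lambda^{4(i-1)}$ and $L=L_i$. The earlier positions are thin, and all the others are thick. At the end every part has dimensions in $[k,5k]$, and its number of tuples is the product of these dimensions. Since $(5k)^{m-1}\le L_m$, all its degrees are at most $\lambda^{4m}$. Finally $k\ge C_m(\lambda^{4m})^5$, so Theorem \ref{base} shows that every part is independent. Lemmas \ref{shift} and \ref{cut} now give Theorem \ref{main}. \qed

\section{Constant Spread and Shared Codes}

Both companion results leave a little room, so ordinary random cuts suffice to reduce them to the results above.

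\subsection{Constant Spread}

\begin{proof}[Proof of Theorem \ref{constant}]
Take $\gamma=1/(2C)$ and $T=2^{4c^{-\gamma}}$. For nonempty $I$, including $I=[m]$, write $\theta_I=\Delta_I/d_I$. Suppose that all $\theta_I\le1$, and that the largest dimension $d=d_i$ exceeds $T$. Cut it into $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, assigning vertices independently with probabilities proportional to these numbers.

If $i\notin I$, then $\theta_I$ does not increase. If $i\in I$, consider an $I$-fiber in the part with new dimension $d'\ge d/3$. Its size divided by $d_{I\setminus\{i\}}$ is a sum of independent variables in $[0,1]$, with mean at most $\theta_Id'$. By the Chernoff bound, this sum exceeds $(\theta_I+d^{-1/3})d'$ with probability at most $\exp(-d^{1/3}/9)$. There are at most $2^{m+1}d^m$ fibers to check, so some cut increases each $\theta_I$ by at most $d^{-1/3}$.

Repeat until all dimensions are at most $T$. Each cut divides a dimension by at least $3/2$. For small $c$, the total increase in any $\theta_I$ is therefore at most
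\[
8mT^{-1/3}\le T^{-1/4}=2^{-c^{-\gamma}}\le c .
\]
So $\theta_{[m]}\le1$ throughout, and all other $\theta_I\le2c$. Each final part has $\ell^C\le(2+4mc^{-\gamma})^C\le1/(2c)$, and Theorem \ref{main} applies to it.
\end{proof}

\subsection{Shared Codes}

\begin{proof}[Proof of Theorem \ref{shared}]
If we color the vertices and give the colors disjoint blocks of coordinates, then tuples with different sequences of colors occupy disjoint coordinates. It is then enough to treat each \emph{cell}, meaning the tuples with one sequence of colors. We shall do this twice. Put $\delta=1/\ell$, $t=\ell^3$, $K=m^{m+1}\lambda$ and $k=K^{10}$.

First use $s=\lfloor d/k\rfloor$ uniformly random colors, each with $k$ coordinates. For $C$ large, $\Delta_I/s^{|I|}\le1$ for all $I\ne[m]$. So Lemma \ref{tail} applies to the size $Z$ of a cell with $b=m^m$, and gives
\[
\E Z^t\le\big((1-\delta)(d/s)^m+(mt)^mm^m\big)^t\le\big((1-3\delta/4)k^m\big)^t .
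\]
Hence $P(Z>(1-\delta/2)k^m)\le e^{-\ell^2/4}$. The second claim of that lemma, with the same $b$, bounds the number of tuples in a cell that have a given vertex at a given position. We can thus arrange that every cell has at most $(1-\delta/2)k^m$ tuples, with each vertex in at most $K$ of them.

Each cell is now a problem with shared codes of dimension $k$. Color its vertices one at a time with $K^2$ colors, each with $k'=K^8$ coordinates. Each vertex chooses uniformly among the colors not used by earlier vertices that share a tuple with it. Any $j$ vertex-disjoint tuples land in a given new cell with probability at most $(K^2-mK)^{-mj}$, and at most $tmK$ tuples meet any $t$ given tuples. So the size $Z'$ of a new cell satisfies
\[
\E (Z')^t\le\left(\frac{(1-\delta/2)k^m}{(K^2-mK)^m}+tmK\right)^t\le\big((1-\delta/4)(k')^m\big)^t .
\]
By Markov's inequality and a union bound, we can arrange that every new cell has at most $(k')^m$ tuples. A nonempty new cell has $m$ distinct colors, so its positions use disjoint sets of vertices. It is independent by Theorem \ref{base}.
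\end{proof}

\section{Memory and Capacity}

We now translate Theorem \ref{main} back into statements about storage. Call a relation \emph{admissible} if it satisfies \eqref{spread} with an extra factor $1/2$ on the right. We take all weights in a weighted relation to be nonzero.

\begin{corollary}[Spherical Codes]
Draw the codes independently and uniformly from the unit spheres. Almost surely the following hold for all admissible relations at once.
\begin{enumerate}
\item If $|E|\le D$ and $E$ is known, the embedding determines the weights.
\item Distinct weighted relations with at most $D/2$ tuples have distinct embeddings.
\item If $|E|\le D-1$, then for almost all weights no other admissible weighted relation with at most $D-1$ tuples has the same embedding.
\end{enumerate}
\end{corollary}
\begin{proof}
A nonzero polynomial is almost surely nonzero at Gaussian codes, and normalizing the codes does not affect independence. There are finitely many relations, so all those covered by Theorem \ref{main} are simultaneously independent. This proves the first claim. For the second, use the union of the two relations.

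For the third, let $E'$ be a competing relation. If some $e\in E$ is not in $E'$, then $E'\cup\{e\}$ is independent. So the weights on $E$ whose embedding lies in the span of $E'$ form a proper subspace. If $E\subseteq E'$, the independence of $E'$ forces the two weighted relations to coincide.
\end{proof}

The first two thresholds are optimal among all embeddings that sum tuple codes in $\mathbb R^D$, whether or not those codes come from a binding operation. Any $D+1$ disjoint tuples have a linear dependence. Dividing it into two halves gives a collision between relations with at most $\lfloor D/2\rfloor+1$ tuples each.

The capacity in the first claim does not rely on infinite precision.

\begin{corollary}[Finite Fields]
Let $E$ satisfy the hypotheses of Theorem \ref{main}, and draw the codes uniformly over $\mathbb F_q$. With probability at least $1-mD/q$, the embedding determines every assignment of weights in $\mathbb F_q$.
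\end{corollary}
\begin{proof}
Apply the Schwartz--Zippel lemma to a nonzero maximal minor, which has degree at most $mD$.
\end{proof}

Thus $D$ symbols of $O(\log D)$ bits are stored in exactly $D$ symbols. In the language of coding theory, every set of $D$ coordinates satisfying \eqref{spread} is an information set of the generic $m$-fold product code. All the other coordinates can be erased and recovered.

\section{Discussion}

For spread relations, the tensor product has a capacity-memory ratio of exactly one at every order. It stores as many weights as a scheme that assigns a separate random vector in $\mathbb R^D$ to every tuple, while keeping only $d$ numbers per vertex. Its code length cannot be improved either: every multilinear binding factors through the tensor product, so no such binding of $d$-dimensional codes stores more than $d^m$ weights. This sharpens the conclusion of \cite{QiuMemory} and also marks its limit, since a single fiber with more than $d_I$ tuples cannot be stored at all.

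Two questions remain. We do not know whether $\ell^C$ in Theorem \ref{main} can be replaced by a constant, although Theorem \ref{constant} shows that very little capacity could be lost in doing so. Our exponent $C$ is large, so the result is asymptotic. Also, we recover the weights by solving a linear system, which is more work than the dot product queries of \cite{QiuMemory}. We have not bounded the condition number of this system, and such a bound would be needed for a memory that is read with noise.

\end{document}
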